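# Sleeping Experts with Feedback Graphs under Independent Availability: Near-Minimax Regret for Every Law and the Price of Index Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic online learning with $K$ sleeping experts and feedback graphs, when awake sets and graphs are drawn i.i.d. from a known law, independently of the losses. Cortes et al. (2019) proposed the algorithm AUER-N for this scenario, with a lower bound that covers only bandit feedback. We determine the minimax sleeping regret for every such law and every horizon $T$, up to logarithmic factors and an additive constant. We then construct a fixed undirected graph and a law of awake sets for which, when $T\ge 16K^4$, the minimax regret is $\tilde O(\sqrt T)$, while every index algorithm, including AUER-N and Thompson sampling, has worst-case regret $\tilde\Omega(K^{1/4}\sqrt T)$. The exponent $1/4$ is tight at long horizons. If at least two experts are always awake and $T\ge CK^6$ for an absolute constant $C$, some index algorithm is within a factor $\tilde O(K^{1/4})$ of the minimax regret.

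## 1. Introduction

An online learner may be limited both in the actions it can take and in the losses it can see. Sleeping experts (Kleinberg et al., 2008) model the first limitation, and feedback graphs (Mannor & Shamir, 2011) model the second. Cortes et al. (2019) brought the two together. For losses independent of the awake sets, they introduced AUER-N, which ranks the experts by confidence bounds and plays the first one awake. Their upper bound involves the algorithm's own play and observation counts, and their lower bound assumes that the graphs have only self-loops. This leaves open how small the regret can be for a given graph and law of awake sets.

Much is known when no expert sleeps. For a fixed undirected graph with independence number $\alpha$, the UCB-N algorithm of Caron et al. (2012) has regret $\tilde O(\sqrt{\alpha T})$ (Lykouris et al., 2020). This is optimal up to logarithms once $T\ge374\alpha^3$ (Mannor & Shamir, 2011). Covering programs were used for gap-dependent bounds by Buccapatnam et al. (2014), Wu et al. (2015) and Marinov et al. (2022).

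The closest predecessor of our characterization is due to Kocák & Carpentier (2023). They use a covering program to describe the minimax regret of a fixed graph at all horizons, even for adversarial losses. Esposito et al. (2022) treat graphs with independent random edges that are not seen before acting. With sleeping experts, Soni et al. (2026) give a sampling policy based on linear programming. We know of no earlier minimax characterization for a general law of awake sets and graphs.

Sleeping adds two difficulties. Information gathered in one awake set can be used in another. Moreover, many experts may each be optimal somewhere, so a hard instance must hide many good experts without letting them mask one another.

We first give a complexity measure that handles both difficulties for every known law independent of the losses. We then use it to study *index algorithms*, which rank the experts before seeing which ones are awake. At long horizons, such algorithms are nearly minimax optimal with sleeping experts alone (at least two always awake), and with a fixed undirected graph alone. When the two are combined, every index algorithm can lose a factor of about $K^{1/4}$, and under the same conditions the best one never loses more. Lattimore & Szepesvári (2017) showed that optimism can be suboptimal on particular linear bandit instances. Our separation holds in the worst case over losses, and it applies to any way of computing the indices.

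Section 2 fixes the notation. Section 3 characterizes the minimax regret, and Section 4 treats index algorithms. All proofs are in the appendix.

## 2. Preliminaries

Let $K,T\ge2$. A *context* $k\in[p]$ consists of a nonempty awake set $A_k\subseteq[K]$ and a directed graph $G_k$ on $A_k$ with all self-loops. The out-neighborhood of $i$ in $G_k$ is $N_{k,i}$. Context $k$ has probability $p_k>0$, and the learner knows this law.

At round $t$, a context $k_t$ is drawn and revealed. The learner picks $I_t\in A_{k_t}$ and observes $\ell_t(j)$ for $j\in N_{k_t,I_t}$. The contexts are i.i.d. The loss vectors $\ell_t\in[0,1]^K$ are i.i.d. with unknown mean $\mu$ and are independent of the contexts. With the gaps $g_k(i)=\mu_i-\min_{j\in A_k}\mu_j$, the sleeping regret is
$$\mathrm r_T^{\rm SLEEP}=\mathbb E\sum_{t=1}^T g_{k_t}(I_t).$$

An *index algorithm* chooses a ranking of $[K]$ before seeing $k_t$ and plays the first awake expert. The ranking may depend on the past, on the law and on internal randomness. AUER-N is the index algorithm that ranks by $\hat\mu_j-\sqrt{5\log t/Q_j}$, where $\hat\mu_j$ is the empirical mean and $Q_j$ counts the observations of $j$. We denote by $V^{\rm ALL}$ and $V^{\rm IDX}$ the minimax regret of all algorithms and of index algorithms. In both cases the law of the contexts is fixed and the supremum is over loss distributions.

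A *policy* $\pi$ assigns to each context $k$ a distribution on $A_k$. We write $g(\pi)$ for its expected gap and $o_j(\pi)$ for the probability that it observes $j$. The class ALL contains every policy, and IDX contains the mixtures of rankings. Both classes are polytopes. Averaging an index algorithm over rounds, histories and any prior on the losses gives a policy in IDX.

For $x\in\mathbb R_+^K$, we write $x(S)=\sum_{j\in S}x_j$ and $|x|=x([K])$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, while $\tilde O$ and $\tilde\Omega$ also hide powers of $\log(KT)$.

## 3. Minimax sleeping regret

### 3.1. The complexity measure

Let $C_k(\mu,\Delta)=\{j\in A_k:g_k(j)\le\Delta\}$ if this set has at least two elements, and let it be empty otherwise. We call its elements the *contenders* of context $k$. An *allocation* for $(\mu,\Delta)$ shares the probability of each context among its contenders:
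$$x_j=\sum_kp_kx_{k,j},\qquad x_{k,j}\ge0,\qquad\sum_jx_{k,j}\le1,\qquad x_{k,j}=0\ \text{ for }j\notin C_k(\mu,\Delta).$$

Fix $\Pi\in\{\rm ALL,IDX\}$. Let $\mu\in[0,1]^K$ and $\Delta\in(0,1]$, and let $x$ be an allocation for $(\mu,\Delta)$. The triple $(\mu,\Delta,x)$ is *hard for $\Pi$* if
$$T\Delta^2\langle x,o(\pi)\rangle\le|x|+g(\pi)/\Delta\qquad\text{for all }\pi\in\Pi.\tag{1}$$
Our complexity measure is
$$\Psi^\Pi=\sup\{T\Delta|x| : (\mu,\Delta,x)\text{ is hard for }\Pi\}.$$

Here $T\Delta x_j$ is the regret at stake if $\mu_j$ is not known to accuracy $\Delta$. Condition (1) says that observing a typical contender much more than $1/\Delta^2$ times costs more than the total stake.

If every awake set has at least two experts, the choice $\mu=0$, $\Delta=T^{-1/2}$ and $|x|=1$ gives
$$\Psi^{\rm ALL}\ge\sqrt T.\tag{2}$$

### 3.2. The COVER algorithm

Duality turns the definition of $\Psi^\Pi$ into exploration policies. Given $\mu$, $\Delta$ and a sample size $\nu$, we say that $\pi$ leaves context $k$ *uncovered* if some $j\in C_k(\mu,\Delta)$ has $\nu\Delta^2o_j(\pi)<1/2$.

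**Lemma 1** *For all $\mu\in[0,1]^K$, $\Delta\in(0,1]$ and $\nu\in(0,T]$, some $\pi\in\Pi$ satisfies*
$$g(\pi)+\frac\Delta2\,\mathbb P[k\text{ is uncovered}]\le\frac{\Psi^\Pi}{\sqrt{\nu T}}.$$

The algorithm COVER applies this lemma to the empirical means at every scale.

**ALGORITHM 1: COVER$(\Pi)$**

> **Init:** $\hat\mu=0$, $\lambda=\log(KT)$, $J=\lceil\log_2T\rceil+1$.
> **for** epochs of length $n=1,2,4,\dots$, until round $T$, **do**
> &emsp; $\nu\leftarrow n/(20000J\lambda)$;
> &emsp; For each $\Delta\in\{1,\frac12,\dots,2^{1-J}\}$, let $\pi_\Delta$ be the policy of Lemma 1 for $(\hat\mu,\Delta,\nu)$;
> &emsp; In every round of the epoch, play the uniform mixture of the policies $\pi_\Delta$;
> &emsp; Set each $\hat\mu_j$ to the average of all observations of $j$, if there are any.
> **end for**

COVER(IDX) is an index algorithm. COVER(ALL) solves linear programs of size polynomial in $K$ and $p$.

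**Theorem 1** *For every law of the contexts, every loss distribution and $\Pi\in\{\rm ALL,IDX\}$,*
$$\mathrm r_T^{\rm SLEEP}({\rm COVER}(\Pi))\lesssim\Psi^\Pi\log^2(KT)+1.$$

The next result shows that no algorithm of the same class does substantially better.

**Theorem 2** *For every law of the contexts and $\Pi\in\{\rm ALL,IDX\}$,*
$$V^\Pi\gtrsim\Psi^\Pi/\log K.$$
*This holds already for independent Bernoulli losses.*

The proof perturbs a sparse random set of contenders. A perturbed expert could become a free source of information in contexts where it used to be costly. We control this by showing that a nearly maximal hard triple has few such contexts. Perturbed experts could also mask one another. We avoid this by giving each expert its own perturbation probability.

## 4. Index algorithms

Without side observations, AUER-N is nearly optimal for each law separately.

**Proposition 1** *Assume that the graphs have only self-loops, every awake set has at least two experts, and $T\ge K^2$. Then $\mathrm r_T^{\rm SLEEP}(\text{AUER-N})\lesssim\Psi^{\rm ALL}\log^{3/2}T$.*

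### 4.1. A separation on two cliques

Let $d=2^b\ge4$, and identify $[d]$ with $\mathbb F_2^b$ through any bijection. There are $d$ tiers. Tier $s$ contains a set $Z_s=\{z_{s,1},\dots,z_{s,d}\}$ and a set $H_s$, which has $d^2$ experts for each nonzero *label* $a\in\mathbb F_2^b$. Thus $K=d^4-d^3+d^2$.

In the undirected graph $G$, the sets $Z=\bigcup_sZ_s$ and $H=\bigcup_sH_s$ are cliques. An expert of $H$ with label $a$ is adjacent to $z_{s,l}$ exactly when $\langle a,l\rangle=1$. The feedback graph is the subgraph of $G$ induced by the awake set.

To draw the awake set, pick $s\in[d]$ uniformly and then one of four types.

1. With probability $1/2$, it is $Z$.
2. With probability $d^{-2}$, it is $\{h,z\}$, for uniform $h\in H_s$ and $z\in Z_s$.
3. With probability $d^{-4}$, draw a uniform pair $l<l'$. The set consists of $z_{s,l}$, $z_{s,l'}$, and all experts of $\bigcup_{s'>s}H_{s'}$ that are not adjacent to $z_{s,l}$.
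4. With the remaining probability, which is at least $1/4$, it is $\{z_{s,l},z_{s,l'}\}$, where the pair $l<l'$ has probability proportional to $1/(l'-l)$.

**Theorem 3** *For this graph and law, and every $T\ge16K^4$,*
$$V^{\rm ALL}\lesssim\sqrt T\log^3(KT)\qquad\text{and}\qquad V^{\rm IDX}\gtrsim\frac{K^{1/4}\sqrt T}{\log^{3/2}K}.$$

The difficult decisions occur in sets of type 2. The information they need is cheap in sets of type 3, where one can play $z_{s,l'}$ instead of a slightly better $z_{s,l}$. An index algorithm can do so only by reversing this pair in the frequent sets of type 4 as well. The environment could make this information costly for all algorithms by spreading out the means in $Z_s$, but then few comparisons of type 2 would remain close.

### 4.2. The exponent is tight

**Theorem 4** *There is an absolute constant $C$ such that, for every law whose awake sets have at least two experts and every $T\ge CK^6$,*
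$$V^{\rm IDX}\lesssim K^{1/4}\log^6(KT)\,V^{\rm ALL}.$$

This bound allows directed graphs that vary with the context. By Theorem 3, one fixed undirected graph already attains it up to logarithmic factors. The bound concerns the best index algorithm, and we do not claim it for AUER-N itself.

## 5. Conclusion

For losses independent of a known law of awake sets and graphs, we determined the minimax sleeping regret up to logarithmic factors and an additive constant. AUER-N can be improved by a polynomial factor, and no choice of indices recovers that factor. At long horizons, with at least two experts awake, the largest price of using an index algorithm is $K^{1/4}$ up to logarithms. It remains open to find this price at short horizons, and to obtain Theorem 1 without knowing the law.

## References

Buccapatnam, S., Eryilmaz, A., and Shroff, N. B. Stochastic bandits with side observations on networks. In *SIGMETRICS*, 2014.

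Caron, S., Kveton, B., Lelarge, M., and Bhagat, S. Leveraging side observations in stochastic bandits. In *UAI*, 2012.

Chekuri, C., Vondrák, J., and Zenklusen, R. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.*, 2014.

Cortes, C., DeSalvo, G., Gentile, C., Mohri, M., and Yang, S. Online learning with sleeping experts and feedback graphs. In *ICML*, 2019.

Esposito, E., Fusco, F., van der Hoeven, D., and Cesa-Bianchi, N. Learning on the edge: Online learning with stochastic feedback graphs. In *NeurIPS*, 2022.

Kleinberg, R., Niculescu-Mizil, A., and Sharma, Y. Regret bounds for sleeping experts and bandits. In *COLT*, 2008.

Kocák, T. and Carpentier, A. Online learning with feedback graphs: The true shape of regret. In *ICML*, 2023.

Lattimore, T. and Szepesvári, C. The end of optimism? An asymptotic analysis of finite-armed linear bandits. In *AISTATS*, 2017.

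Lykouris, T., Tardos, É., and Wali, D. Feedback graph regret bounds for Thompson sampling and UCB. In *ALT*, 2020.

Mannor, S. and Shamir, O. From bandits to experts: On the value of side-observations. In *NIPS*, 2011.

Marinov, T. V., Mohri, M., and Zimmert, J. Stochastic online learning with feedback graphs: Finite-time and asymptotic optimality. In *NeurIPS*, 2022.

Soni, A., Ju, P., Eryilmaz, A., and Shroff, N. B. An LP-based sampling policy for multi-armed bandits with side-observations and stochastic availability. arXiv:2603.26647, 2026.

Wu, Y., György, A., and Szepesvári, C. Online learning with Gaussian payoffs and side observations. In *NIPS*, 2015.

## A. COVER

We write $\Psi$ for $\Psi^\Pi$. Multiplying $\mu$ and $\Delta$ by the same positive number changes neither the contenders nor $g(\pi)/\Delta$.

**Proof.** [Lemma 1] Consider the game between $\pi\in\Pi$ and allocations $x$ with payoff
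$$\Phi(\pi,x)=g(\pi)+\Delta\sum_jx_j\bigl(1-\nu\Delta^2o_j(\pi)\bigr).$$
The payoff is affine in each argument, so there is a saddle point $(\pi^*,x^*)$ with value $v=\min_\pi\max_x\Phi$. Allocating each context left uncovered by $\pi^*$ to a contender that witnesses this gives
$$v\ge g(\pi^*)+\tfrac\Delta2\,\mathbb P[k\text{ is uncovered}]\ge0.$$

Thus $\Phi(\pi,x^*)\ge0$ for all $\pi\in\Pi$. This says that $(\gamma\mu,\gamma\Delta,x^*)$ is hard for $\gamma=\sqrt{\nu/T}$, so $\Delta|x^*|\le\Psi/\sqrt{\nu T}$. Finally, the ranking by $\mu$ lies in $\Pi$ and has zero gap, so $v\le\Delta|x^*|$. □

**Proof.** [Theorem 1] Let $w_j=\min\{1,\sqrt{2\lambda/Q_j}\}$, where $Q_j$ counts the observations of $j$ in completed epochs. The observed losses of each expert are i.i.d. By the bounds of Hoeffding and Chernoff, the following hold except with probability $3KTe^{-4\lambda}\le1/T$:

- We always have $|\hat\mu_j-\mu_j|\le w_j$.
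- In each completed epoch, an expert whose conditionally expected number of observations is at least $32\lambda$ receives at least half that number.

The failure event contributes at most $1$ to the regret, so we assume both properties.

Fix a context $k$ with a best expert $i^*$. Call $j\in A_k\setminus\{i^*\}$ a *rival* if $g_k(j)\le4\max\{w_{i^*},w_j\}$. Let $b_k$ be the largest value of $\max\{w_{i^*},w_j\}$ over rivals, or $0$ if there are none. As the widths decrease, the set of rivals shrinks and $b_k$ does not increase.

Let $\hat g_k$ denote the gaps under $\hat\mu$. An expert $i\neq i^*$ that is not a rival has $\hat g_k(i)\ge g_k(i)/2$. Hence
$$g_k(i)\le4b_k+2\hat g_k(i)\qquad\text{for all }i\in A_k.\tag{3}$$

Let $b$ and $b'$ be the values of $b_k$ before and after a completed epoch, and suppose that $b'>\max\{b/4,1/T\}$. Let $j$ attain $b'$. Then $j$ was a rival before the epoch, so the old widths of $i^*$ and $j$ are at most $b$, and $g_k(j)\le4b$. The minimizer of the old $\hat\mu$ on $A_k$ is $i^*$ or a rival, so its old width is also at most $b$. Therefore $i^*$ and $j$ both had empirical gap at most $6b$.

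There is a scale $\Delta$ of the algorithm with $\min\{1,6b\}\le\Delta<12b$. Both $i^*$ and $j$ are contenders for $(\hat\mu,\Delta)$. One of them has new width $b'>\Delta/48$, and so has fewer than $4608\lambda/\Delta^2$ observations. If $\pi_\Delta$ had covered $k$, that expert would have had at least $10^4\lambda/\Delta^2$ expected observations in the epoch, and hence at least $5000\lambda/\Delta^2$ actual ones. So $k$ was uncovered. Since $b'\le b\le\Delta$, in all cases
$$b'\le\frac b4+\frac1T+\sum_\Delta\Delta\,\mathbb I\{\pi_\Delta\text{ leaves }k\text{ uncovered}\}.$$

For the epoch of length $n_s=2^s$, let $\varepsilon_s=\Psi\sqrt{20000J\lambda/(n_sT)}$, and let $u_s=n_s\sum_kp_kb_k$ at its start. Then $u_0\le1$, and Lemma 1 gives
$$u_{s+1}\le u_s/2+2n_s/T+4Jn_s\varepsilon_s.$$
By (3) and Lemma 1, the conditionally expected regret of the epoch is at most $4u_s+2n_s\varepsilon_s$. We have $\sum_sn_s\le2T$ and $\sum_sn_s\varepsilon_s\lesssim\Psi\sqrt{J\lambda}$. The total regret is therefore $O(1+J^{3/2}\lambda^{1/2}\Psi)$. □

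## B. Lower bound on the minimax regret

We first put a nearly maximal hard triple in a regular form. Suppose we are given $\mu$, a set $B\subseteq[K]$, and a partition of $\mathbb R$ into intervals called *cells*. Let $U_k$ be the set of experts of $A_k$ whose means lie in the same cell as $\min_{j\in A_k}\mu_j$. Define
$$B_k=U_k\cap B,\qquad\mathcal N=\{k:|U_k|\ge2,\ B_k\ne\emptyset\}.$$

**Lemma 2** *If $\Psi^\Pi>0$, there are $\mu\in[0,1]^K$, $\Delta\in(0,1]$, an allocation $x$ with support $B$ and mass $m=|x|$, and cells of length $30\Delta$, with the following properties.*

*(a) $T\Delta m\gtrsim\Psi^\Pi$, and $T\Delta^2\langle x,o(\pi)\rangle\le60m+g(\pi)/\Delta$ for all $\pi\in\Pi$.*

*(b) The mean of each expert of $B$ is within $\Delta/2$ of the center of its cell.*

*(c) $\mathbb P(\mathcal N)\lesssim m$.*

*(d) There are a set $\Theta\subseteq\{k:C_k(\mu,\Delta)\cap B\ne\emptyset\}\subseteq\mathcal N$, rates $\rho_j\in(0,1/4]$ for $j\in B$, and a number $1\le\Lambda\lesssim\log K$, such that $\rho(B_k)\le1/4$ for all $k\in\Theta$. With $a_j=\mathbb P[k\in\Theta,\ j\in B_k]$ and $y_j=\rho_ja_j$ (zero outside $B$),*
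$$y\le\frac{x}{4\Lambda},\qquad|y|\ge\frac m{16\Lambda}.$$

Part (d) plays the role of a contention resolution scheme (Chekuri et al., 2014).

**Proof.** Take a hard triple $(\mu,\Delta,x^0)$ with $m^0=|x^0|$ and $T\Delta m^0\ge\Psi/2$. Set $R=30$ and $\beta=25R$. Form a network with capacity $\beta x^0_j$ from the source to expert $j$, infinite capacity from $j$ to context $k$ when $j\in C_k(\mu,R\Delta)$, and capacity $p_k$ from $k$ to the sink. A flow gives an allocation $x'\le\beta x^0$ for $(\mu,R\Delta)$.

Suppose that some flow has $|x'|\ge\beta m^0/2$, and let $\gamma=(R^3\beta)^{-1/2}$. By (1),
$$T(\gamma R\Delta)^2\langle x',o(\pi)\rangle\le\frac{m^0+g(\pi)/\Delta}{R}\le|x'|+\frac{g(\pi)}{R\Delta}.$$
So $(\gamma\mu,\gamma R\Delta,x')$ is hard. Its value is at least $\frac12\sqrt{\beta/R}\;T\Delta m^0>\Psi$, which is impossible.

By the max-flow min-cut theorem, there is thus a set $B^1$ with
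$$x^0(B^1)\ge m^0/2,\qquad\mathbb P[C_k(\mu,R\Delta)\cap B^1\ne\emptyset]\le\beta m^0/2.$$
Cut $\mathbb R$ into intervals of length $\Delta$, and group them by their index modulo $R$. Choose the group that carries the most $x^0$-weight of $B^1$. Let $B$ consist of the experts of $B^1$ with positive weight and mean in this group. Center the cells on the intervals of the group, and let $x$ be the restriction of $x^0$ to $B$.

Then $m\ge m^0/60$, which gives (a), and (b) holds by construction. If $k\in\mathcal N$, then $U_k\subseteq C_k(\mu,R\Delta)$, which gives (c).

Let $\Theta_0=\{k:C_k(\mu,\Delta)\cap B\ne\emptyset\}$. By (b), each $k\in\Theta_0$ has $C_k(\mu,\Delta)\subseteq U_k$. So $\Theta_0\subseteq\mathcal N$, and $\mathbb P(\Theta_0)\le C_0m$ for an absolute constant $C_0\ge1$. Put $\Lambda=2\log(1+C_0K)$, and choose $\Theta\subseteq\Theta_0$ to minimize
$$\sum_{j\in B}x_j\log\bigl(1+a_j(\Theta)/x_j\bigr)+\Lambda\,\mathbb P(\Theta_0\setminus\Theta).$$
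By concavity, removing a context $k\in\Theta$ lowers the first term by at least $p_k\sum_{j\in B_k}x_j/(x_j+a_j)$. Minimality therefore gives $\sum_{j\in B_k}x_j/(x_j+a_j)\le\Lambda$.

By Jensen's inequality, the objective at $\Theta_0$ is at most $m\log(1+C_0K)$. Hence $\mathbb P(\Theta_0\setminus\Theta)\le m/2$. At least half of the allocation $x$ then comes from contexts in $\Theta$, so $\sum_j\min\{x_j,a_j\}\ge m/2$. The rates $\rho_j=x_j/(4\Lambda(x_j+a_j))$ satisfy (d). □

**Proof.** [Theorem 2] We may assume $\Psi^\Pi>0$. We apply Assouad's method to the objects of Lemma 2.

For $j\in B$, draw $\xi_j$ independently, equal to each of $\pm1$ with probability $\rho_j/2$ and to $0$ otherwise. Set $\xi_j=0$ outside $B$. The losses are independent Bernoulli variables with means
$$\tfrac12+\eta(\mu_j+3\Delta\xi_j)\in[\tfrac14,\tfrac34],$$
where $\eta\le1/16$ is a constant chosen below. Fix an algorithm of the class. Let $r$ be its regret averaged over $\xi$, and let $\bar\pi\in\Pi$ be its average policy. We may assume that $r\le\eta T\Delta m$, since otherwise (a) finishes the proof.

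*Step 1: the algorithm observes little.* Let $g^\xi_k$ denote the gaps under $\mu+3\Delta\xi$. We claim that
$$g_k(i)\le2g_k^\xi(i)+6\Delta\,\mathbb I\{k\in\mathcal N\}.$$
Gaps change by at most $6\Delta$, which settles the case $k\in\mathcal N$. Let $k\notin\mathcal N$, let $i^*$ be best under $\mu$, and let $i\ne i^*$. If neither is in $B$, then $g^\xi_k(i)\ge g_k(i)$. Otherwise they lie in different cells, so $g_k(i)\ge14\Delta$ by (b), and $g_k^\xi(i)\ge g_k(i)/2$. This proves the claim.

Together with (c), the claim gives $g(\bar\pi)\lesssim\Delta m$. Let $Q_j$ be the total number of observations of $j$, so that $\mathbb EQ_j=To_j(\bar\pi)$. By (a) and (d), there is an absolute constant $C_1$, independent of $\eta$, with
$$\Delta^2\sum_jy_j\,\mathbb EQ_j\le C_1|y|.\tag{4}$$

*Step 2: each poorly observed expert causes regret.* Fix $j\in B$ and the other coordinates $\xi_{-j}$. Let $S$ be the set of $k\in\Theta$ such that $j\in B_k$ and $\xi$ vanishes on $B_k\setminus\{j\}$. Put $\alpha=\mathbb P(S)\le a_j$. Since $\rho(B_k)\le1/4$, the average of $\alpha$ over $\xi_{-j}$ is at least $3a_j/4$.

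For $k\in S$ we have $g_k(j)\le2\Delta$. There is also a contender other than $j$, and it is unperturbed. Any other perturbed awake expert lies near the center of a later cell. So if $\xi_j=-1$, each play other than $j$ costs at least $\eta\Delta$, and if $\xi_j=1$, playing $j$ costs at least $\eta\Delta$.

Suppose $\alpha>0$. Let $F\in[0,1]$ be the average over rounds $t$ of the probability that $I_t=j$, given the past and the event $k_t\in S$. This is a function of the history. Write $\mathbb P_\pm$ and $\mathbb P_0$ for the laws of the history when $\xi_j=\pm1$ and $\xi_j=0$. The regrets incurred on $S$ under $\mathbb P_+$ and $\mathbb P_-$ sum to at least
$$\eta\Delta T\alpha\,(\mathbb E_+F+1-\mathbb E_-F)\ge\eta\Delta T\alpha\,\bigl(1-{\rm TV}(\mathbb P_+,\mathbb P_-)\bigr).$$

The chain rule gives ${\rm KL}(\mathbb P_0\|\mathbb P_\pm)\le48\eta^2\Delta^2\,\mathbb E_0Q_j$. By Pinsker's inequality and the bound $2\sqrt z\le\frac12+2z$, the sum is at least
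$$\eta\Delta T\bigl(\alpha/2-48a_j\eta^2\Delta^2\,\mathbb E_0Q_j\bigr).$$
This also holds when $\alpha=0$.

*Step 3: summation.* A pair $(\xi,k)$ is charged to at most one expert $j$. Also, $\mathbb E[Q_j\mid\xi_j=0]\le\frac43\mathbb EQ_j$. Using (4),
$$r\ge\frac{\eta\Delta T}2\sum_jy_j\Bigl(\frac38-64\eta^2\Delta^2\,\mathbb EQ_j\Bigr)\ge\frac{\eta\Delta T|y|}2\Bigl(\frac38-64\eta^2C_1\Bigr).$$
For a small enough constant $\eta$, this gives $r\gtrsim T\Delta|y|\gtrsim\Psi^\Pi/\log K$. □

## C. AUER-N with bandit feedback

**Proof.** [Proposition 1] By Hoeffding's inequality, all confidence intervals are valid outside $O(K)$ rounds in expectation. When they are valid, the gap of the chosen expert is at most twice its confidence radius. Summing the radii bounds the regret by $O(K+\sqrt{\log T}\sum_j\sqrt{\mathbb ET_j})$, where $T_j$ counts the plays of $j$.

Let $x$ be the vector of play probabilities of a policy that maximizes $\sum_j\sqrt{x_j}$. Then $\sum_j\sqrt{\mathbb ET_j}\le\sum_j\sqrt{Tx_j}$. By optimality, this policy only plays awake experts with the smallest $x_j$.

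For $\theta=2^s/T$ with $0\le s\le\lceil\log_2T\rceil$, let $B=\{j:\theta/2<x_j\le\theta\}$ and $\Delta=(\theta T)^{-1/2}$. Set $\mu_j=0$ if $x_j\le\theta/2$, and $\mu_j=1$ otherwise. The policy plays in $B$ exactly when the awake set meets $B$ and contains no expert of mean $0$. In these contexts all awake experts are contenders, so the restriction $x_B$ is an allocation. For any $\pi$,
$$T\Delta^2\langle x_B,o(\pi)\rangle\le\mathbb P[\pi\text{ plays in }B]\le x(B)+g(\pi).$$
The triple is thus hard, and $\sum_{j\in B}\sqrt{Tx_j}\le\sqrt2\,\Psi^{\rm ALL}$. The experts with $x_j\le1/(2T)$ contribute at most $K$ in total, and $K\le\Psi^{\rm ALL}$ by (2). Summing over $s$ completes the proof. □

## D. The separation

**Proof.** [Theorem 3] Since $d^4/2\le K\le d^4$, we have $T\ge d^{16}$. By Theorems 1 and 2, it suffices to show that
$$\Psi^{\rm IDX}\gtrsim d\sqrt{T/\log d}\qquad\text{and}\qquad\Psi^{\rm ALL}\lesssim\sqrt T\log d.$$

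*Index algorithms.* Let $L=16(1+\log d)$ and $\Delta=d^3/\sqrt{LT}\le d^{-5}$. Give $z_{s,l}$ the mean $s/(2d)+l\Delta/d$, and give every expert of $H_s$ the mean $s/(2d)$. Allocate each set of type 2 to its expert from $H$. Then $x$ is uniform on $H$, with
$$|x|=d^{-2},\qquad T\Delta^2|x|=d^4/L,\qquad T\Delta^2x_h\le2/L.$$

Fix a ranking $\sigma$. Let $u$ be the fraction of triples $(s,l<l')$ for which it puts $z_{s,l'}$ before $z_{s,l}$. Let $v$ be the probability that it plays in $H$, given a set of type 3. In such a set, playing $z_{s,l}$ reveals no expert of $H$. Hence
$$T\Delta^2\langle x,o(\sigma)\rangle\le(2|x|+u+v)/L.$$

The normalizing constant in type 4 is $\sum_{l<l'}1/(l'-l)\le d(1+\log d)$, and a reversed pair has gap $(l'-l)\Delta/d$. In type 3, the experts of $H$ have gap at least $1/(4d)$. Therefore
$$\frac{g(\sigma)}\Delta\ge\frac{u\binom d2}{4d^2(1+\log d)}+\frac v{4d^5\Delta}\ge\frac{u+v}L.$$
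So (1) holds for all rankings, and by linearity for their mixtures. This gives $\Psi^{\rm IDX}\ge T\Delta d^{-2}=d\sqrt{T/L}$.

*All algorithms.* Let $(\mu,\Delta,x)$ be hard for ALL, and put $m=|x|$ and $D=\Delta\sqrt T$. We must show that $Dm\lesssim\log d$.

Let $\pi$ play a best awake expert, with one exception. In a set of type 3 that meets $H$, if the means of $z_{s,l}$ and $z_{s,l'}$ differ by at most $2\Delta$, it plays an expert of $H$ when one is best, and $z_{s,l'}$ otherwise. Either choice reveals all awake experts of $H$ adjacent to $z_{s,l'}$. Since $g(\pi)\le2\Delta d^{-4}$, condition (1) gives
$$D^2\langle x,o(\pi)\rangle\le m+2d^{-4}.\tag{5}$$

Sets of type 1 give $o_z\ge1/2$ for $z\in Z$. Each $h\in H_s$ is adjacent to half of $Z_s$, so sets of type 2 give $o_h\ge d^{-6}/2$. If $D\le2$, then $Dm\le2$. If $D\ge2d^3$, then (5) gives $D^2m\le8d^2$, so $Dm\le4/d$.

Now let $2<D<2d^3$, and define $W=\{j:D^2o_j<2\}\subseteq H$. By (5), $m\le2x(W)+2d^{-4}$. Moreover, $x(W)\le d^{-4}+d^{-2}\phi$, where $\phi$ is the probability, given type 2, that $h\in W$ and $|\mu_h-\mu_z|\le\Delta$. It therefore suffices to prove
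$$\phi\lesssim\frac1d+\frac{d^2\log d}D.\tag{6}$$

Let $S_s$ be a largest subset of $Z_s$ whose means lie in an interval of length $2\Delta$. Let $f_s$ be the fraction of $H_s$ that lies in $W$. Then $\phi\le d^{-2}\sum_s|S_s|f_s$. For each power of two $q\le d$, let $\mathcal T_q=\{s:q\le|S_s|<2q\}$.

Let $q\ge2$ and $s\in\mathcal T_q$. Consider the first $q/2$ and the last $q/2$ elements of $S_s$, in the order of the index $l$. Call a label *good for $s$* if it is non-adjacent to at least a quarter of the first group and adjacent to at least a quarter of the second. For any $S\subseteq\mathbb F_2^b$, Parseval's identity gives
$$\sum_a\Bigl(\sum_{l\in S}(-1)^{\langle a,l\rangle}\Bigr)^2=d|S|.$$
So at most $8d/q$ labels fail each requirement, and at most a fraction $32/q$ of the nonzero labels are not good for $s$.

Suppose $s$ has $r\ge1$ predecessors in $\mathcal T_q$. By Markov's inequality, all but a fraction $64/q$ of the experts $h\in H_s$ have a label that is good for at least $r/2$ of them. For such an expert, sets of type 3 give
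$$o_h\ge d^{-4}\cdot\frac r{2d}\cdot\frac{(q/8)^2}{d^2}=\frac{rq^2}{128d^7}.$$
Hence $f_s\le64/q$ unless $r<r_q:=256d^7/(Dq)^2$. This conclusion is trivial for $q=1$.

The number of exceptional tiers in $\mathcal T_q$ is at most
$$\min\{d,1+r_q\}\le1+\sqrt{dr_q}=1+\frac{16d^4}{Dq}.$$
So $\mathcal T_q$ contributes at most $128|\mathcal T_q|/d^2+2q/d^2+32d^2/D$ to $\phi$. Summing over $q$ proves (6). □

## E. Upper bound on the price of index algorithms

**Proof.** [Theorem 4] By Theorems 1 and 2 and by (2), it suffices to prove
$$\Psi^{\rm IDX}\lesssim K^{1/4}\log^3K\cdot\Psi^{\rm ALL}.$$
Apply Lemma 2 to IDX. We will turn its output into a triple that is hard for ALL.

*Step 1: consequences of hardness.* Consider rankings that list the cells in increasing order. Each has $g\le30\Delta$. Call one *$B$-first* if, within each cell, it lists the experts of $B$ first and then the others by increasing mean. A $B$-first ranking has zero gap outside $\mathcal N$, so it has $g\lesssim\Delta m$. By (a),
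$$T\Delta^2\langle x,o(\sigma)\rangle\lesssim\begin{cases}m&\text{if }\sigma\text{ is }B\text{-first},\\1&\text{if }\sigma\text{ lists the cells in order.}\end{cases}\tag{7}$$

The $B$-first ranking that orders $B$ by decreasing $x_j$ within each cell satisfies
$$\langle x,o(\sigma)\rangle\ge\sum_kp_k\sum_jx_{k,j}x_j=\sum_jx_j^2\ge m^2/K.$$
Therefore
$$T\Delta^2m\lesssim K.\tag{8}$$
If $m\le K^{-1/2}$, then $T\Delta m\lesssim K^{1/4}\sqrt T$, and (2) finishes the proof. From now on, assume $m>K^{-1/2}$, and put $\tau=\sqrt K$.

*Step 2: a random instance with ties.* Draw $r$ uniformly from the powers of two in $[2,K]$. Draw independent exponential variables $X_j$ of rate $\rho_j$ for $j\in B$, and $Y_j$ of rate $1/r$ for $j\in[K]$. Set $X_j=\infty$ outside $B$. Call $j$ *marked* if $X_j\in[1,1+\tau]$.

Order the experts by cell, and within each cell in three groups:

1. those with $\min\{X_j,Y_j\}<1$, strictly ordered by this minimum;
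2. the remaining ones that are marked or have $Y_j\le2$, all tied;
3. the rest, strictly ordered by $Y_j$.

Let $\mu'\in[0,1]^K$ realize this order, with distinct values at least $1/K$ apart. Let $W_k\subseteq U_k$ be the set of best experts of $A_k$ under $\mu'$.

Put $\theta_j=\max\{\rho_j,1/(4\tau)\}\le1/4$ for $j\in B$. Since $\mathbb P[j\text{ marked}\mid X_j\ge1]=1-e^{-\tau\rho_j}$, we have
$$\rho_j/8\le\theta_j\,\mathbb P[j\text{ marked}\mid X_j\ge1]\le\rho_j.\tag{9}$$

Call $k\in\Theta$ *usable* if $U_k$ has no expert in the first group, $|W_k|\ge2$, and the values $\theta_j$ of the marked experts of $B_k$ sum to at most $1$. Set $x'_{k,j}=\theta_j$ if $k$ is usable and $j\in B_k$ is marked, and $x'_{k,j}=0$ otherwise. This defines an allocation $x'$ for $\mu'$ at every scale, with $|x'|\le\mathbb P(\Theta)\lesssim m$.

*Step 3: the allocation is large.* Fix $k\in\Theta$ and $j\in B_k$. With probability at least $e^{-1/4}$, all $X_i$ with $i\in B_k$ are at least $1$. Given this, the values $\theta_i$ of the other marked experts of $B_k$ sum to at most $3/4$ with probability at least $2/3$, by (9) and Markov's inequality. That event is independent of whether $j$ is marked.

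Independently, $r\le|U_k|<2r$ with probability at least $1/\log_2K$. In that case, with probability at least $e^{-2}(1-e^{-1/2})$, all $Y_i$ with $i\in U_k$ are at least $1$ and some $i\in U_k\setminus\{j\}$ has $Y_i\le2$.

If all these events hold and $j$ is marked, then $k$ is usable. By (9), $\mathbb Ex'_{k,j}\gtrsim\rho_j/\log K$, and so
$$\mathbb E|x'|\gtrsim|y|/\log K\gtrsim m/\log^2K.\tag{10}$$

*Step 4: best experts reveal little.* Let $M=\sum_kp_k\max_{i\in W_k}x'(N_{k,i})$. If $i\in W_k$, then one of the following events holds:

- $E_i$: we have $i\in B_k$, $X_i\le1+\tau$, and $X_j\ge\min\{X_i,1\}$ for all $j\in B_k$.
- $F_i$: either $Y_i=\min_{j\in U_k}Y_j$, or $Y_i\le2$ and $\min_{j\in U_k}Y_j\ge1$.

Using $e^{-z}\le1/z$, we obtain, for $i\in B_k$ and $i\in U_k$ respectively,
$$\mathbb P(E_i)\le\frac{\rho_i}{\rho(B_k)}+\tau\rho_ie^{-\rho(B_k)}\le\frac{(1+\tau)\rho_i}{\rho(B_k)},\qquad\mathbb P(F_i)\le\frac2{|U_k|}.$$

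We have $x'_j\le\tilde x_j:=\theta_ja_j\,\mathbb I\{j\text{ marked}\}$, with $\tilde x_j=0$ outside $B$, and $\mathbb E\tilde x_j\le y_j$ by (9). The events $F_i$ are independent of the marks. For $j\in B\setminus\{i\}$,
$$\mathbb P(E_i\mid j\text{ marked})=\mathbb P(E_i\mid X_j\ge1)\le2\,\mathbb P(E_i).$$

If $|U_k|\ge2$ and $i\in U_k$, then $\tilde x_i\le y_i+O(m/\tau)\,\mathbb I\{k\in\mathcal N\}$, because $a_i\lesssim m$. It follows that
$$\mathbb E\max_{i\in W_k}x'(N_{k,i})\le O(m/\tau)\,\mathbb I\{k\in\mathcal N\}+\sum_{i\in U_k}\bigl(2\,\mathbb P(E_i)+\mathbb P(F_i)\bigr)\,y(N_{k,i}).$$
This also holds when $U_k=\{i\}$, since then $\mathbb P(F_i)=1$ and $\mathbb E\tilde x\le y$.

Let $\pi_1$ be the random $B$-first ranking that orders $B$ by the variables $X_j$ within each cell. It plays $i\in B_k$ with probability $\rho_i/\rho(B_k)$. Let $\pi_2$ list the cells in order and shuffle each one uniformly. Then
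$$\mathbb EM\lesssim m^2/\tau+\tau\langle y,o(\pi_1)\rangle+\langle y,o(\pi_2)\rangle.$$
Using $y\le x$, (7), (8) and $m>K^{-1/2}$,
$$T\Delta^2\,\mathbb EM\lesssim Km/\tau+\tau m+1\lesssim\sqrt K\,m.\tag{11}$$

*Step 5: a hard triple.* By (10) and (11), there is a number $1\le\kappa\lesssim\sqrt K\log^2K$ with
$$\mathbb E\bigl[|x'|-T\Delta^2M/\kappa\bigr]\gtrsim m/\log^2K.$$
Fix an outcome that attains at least this expectation, and set $\Delta'=\Delta/\sqrt\kappa$. Then $T\Delta'^2M\le|x'|$ and $|x'|\gtrsim m/\log^2K$.

We check (1) for $(\mu',\Delta',x')$ and an arbitrary policy. Its plays inside the sets $W_k$ contribute at most $T\Delta'^2M\le|x'|$ to the left side. A play outside $W_k$ contributes at most $T\Delta^2|x'|\lesssim K$ to the left side, and at least $1/(K\Delta)$ to the right side. By (8), $\Delta^2\lesssim K^{3/2}/T$, so the second quantity exceeds the first when $T\ge CK^6$ and $C$ is large enough.

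The triple is therefore hard for ALL, and
$$\Psi^{\rm ALL}\ge T\Delta'|x'|\gtrsim\frac{T\Delta m}{K^{1/4}\log^3K}\gtrsim\frac{\Psi^{\rm IDX}}{K^{1/4}\log^3K}.\qquad\square$$
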